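# On the effective sample size of spatial quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konen and Paindaveine showed that breaking a spatial quantile of order $\alpha$, computed from $n$ observations, requires replacing $\lceil m\rceil$ of them, where $m=n(1-\alpha)/2$. We show that the same number governs the accuracy of this quantile, for independent observations from any probability measure on any separable Hilbert space. As for univariate order statistics, accuracy is measured by comparing the nominal index of a sample quantile with its index in the population. We obtain three main results. First, when $\ell\le m$ observations are replaced adversarially, a natural relative error of the index is at most of order $m^{-1/2}+\ell/m$, uniformly over all directions. The constants are explicit and the rate is minimax. Second, the Euclidean error of the index involves an additional iterated logarithm, which cannot be avoided in the worst case from dimension two onwards, but does not grow with the dimension. Third, the index admits a Bahadur–Kiefer expansion that is uniform over the whole unit ball and has, for uncontaminated samples, Kiefer's remainder $n^{-3/4}(\log n)^{1/2}$. None of these results assumes a density, a moment or a bound on the dimension. In Euclidean spaces, under standard tail conditions, we deduce that extreme sample spatial quantiles are consistent in ratio as soon as $m\to\infty$ and $\ell/m\to0$.

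**Résumé.** Le nombre $m=n(1-\alpha)/2$, qui détermine le point de rupture d'un quantile spatial d'ordre $\alpha$, détermine aussi sa précision, lorsque celle-ci est mesurée sur l'échelle des indices. Pour des observations indépendantes de loi quelconque sur un espace de Hilbert séparable, nous établissons une borne minimax sur l'erreur relative sous contamination, une borne sur l'erreur euclidienne et un développement de Bahadur–Kiefer uniforme. Les constantes ne dépendent ni de la loi ni de la dimension.

**Keywords:** Bahadur–Kiefer representation, Breakdown point, Extreme quantiles, Ratio limit theorems, Spatial quantiles

## 1. Introduction

Spatial quantiles ([5], [16]) extend univariate quantiles to any real separable Hilbert space $\mathcal H$. Write $\mathcal B$ for the open unit ball of $\mathcal H$ and $\mathcal S$ for its unit sphere. Given a Borel probability measure $P$ and an *index* $\xi=\alpha u\in\mathcal B$, with order $\alpha\in[0,1)$ and direction $u\in\mathcal S$, we call *$\xi$-quantile of $P$* any minimizer of

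$$x\mapsto\int(\|z-x\|-\|z\|)\,dP(z)-\langle\xi,x\rangle. \tag{1.1}$$

This function is convex, continuous and coercive, so minimizers exist. Our results will apply to all of them.

It is convenient to write the first-order condition in a form that allows for atoms. A *marked point* is a pair $a=(x,\zeta)$ with $x\in\mathcal H$ and $\|\zeta\|\le1$. Let

$$s_a(z):=\begin{cases}(x-z)/\|x-z\|&\text{if }z\ne x\\ \zeta&\text{if }z=x,\end{cases}\qquad R(a;P):=\int s_a\,dP .$$

The derivative of (1.1) at $x$ in direction $v\in\mathcal S$ is $\langle v,R((x,0);P)-\xi\rangle+P[\{x\}]$. Hence $x$ is a $\xi$-quantile of $P$ if and only if $R((x,\zeta);P)=\xi$ for some mark $\zeta$. We then call $(x,\zeta)$ a *marked $\xi$-quantile*. The mark is irrelevant when $x$ is not an atom.

Let $X_1,\dots,X_n$ be independent with distribution $P$, and let $P_n$ be their empirical measure. An *$\ell$-corruption* is any sample $Y_1,\dots,Y_n$ that differs from $X_1,\dots,X_n$ in at most $\ell$ positions. It may be chosen after seeing the data. An *$\ell$-corrupted sample $\xi$-quantile* is a marked $\xi$-quantile $\hat a=(\hat x,\hat\zeta)$ of the empirical measure of an $\ell$-corruption. Its *true index* is

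$$\hat\xi:=R(\hat a;P).$$

Whenever $\|\hat\xi\|<1$, the point $\hat x$ is exactly a $\hat\xi$-quantile of $P$. Thus $\xi$ is the quantile that was asked for, and $\hat\xi$ is the one that was obtained.

Konen and Paindaveine [18] proved that the breakdown point of the sample $\xi$-quantile is $\lceil m(\xi)\rceil/n$, where

$$m(\xi):=\frac{n(1-\|\xi\|)}2 .$$

We call $m(\xi)$ the *breakdown count*; see [17] and [22] for other losses and other spaces. They also found that contamination escaping to infinity acts on a quantile by shifting its index. These results describe when a quantile stays bounded, but not how close it then is to its target.

On the real line, that second question has a classical answer. If $P$ has a continuous distribution function $F$, then $\hat\xi=2F(\hat x)-1$ is a function of a uniform order statistic, whatever $F$ may be. The relative error on $1-|\xi|$ is of order $m(\xi)^{-1/2}$, which underlies ratio limit theorems ([26]). Moreover, $\hat\xi-\xi$ is an average of independent variables up to a remainder of exact uniform order $n^{-3/4}(\log n)^{1/2}$ ([1], [14]). Assumptions on $F$ are needed only to pass from the index to the location.

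The multivariate theory is much less complete. Bahadur representations for the location were obtained in [5] and [15], and in infinite dimension in [4] and [21]. They require an invertible Hessian, together with conditions on the density or on inverse moments of distances. Uniform convergence of $R(\cdot\,;P_n)$ was proved in [16] in fixed dimension and in [4] over compact subsets of $\mathcal H$. Recently, Gnettner, Yeon and Kokoszka [12] obtained uniform consistency in a dimension-invariant form. Uniform bounds on the absolute error cannot be of smaller order than $n^{-1/2}$, however. They therefore control relative errors only when $m(\xi)\gg\sqrt n$, and they give no second-order information. Extreme spatial quantiles, for which $\alpha\to1$, were studied in [10], [11], [19] and [23].

The goal of this paper is to prove the univariate statements above in every Hilbert space and for every $P$. In Section 2, we show that the breakdown count acts as the sample size, also under adversarial contamination, and that no estimator can do better in the worst case. In Section 3, we turn to the Euclidean error, for which dimension one turns out to be special and a different argument is needed. In Section 4, we establish the Bahadur–Kiefer theorem. Section 5 applies the results to the location of extreme quantiles, and Section 6 gives final comments. Proofs are collected in the appendices.

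Throughout, $Qf$ stands for $\int f\,dQ$, and $C$ is an absolute constant that may change from line to line. A statement holds "with probability at least $p$" if it holds on a measurable event of at least that probability.

## 2. The relative error: a univariate approach

For $v\in\mathcal S$, consider the directional count $n(1-\langle v,\xi\rangle)/2$. Up to rounding, this is the upper bound given in Theorem 3.1 of [18] for the number of outliers in direction $v$ that are needed to break the quantile. That bound is in general not sharp for breakdown, but these counts are the right yardstick for estimation. We measure the error on the index by

$$L(\hat\xi,\xi):=\sup_{v\in\mathcal S}\left|\frac{1-\langle v,\hat\xi\rangle}{1-\langle v,\xi\rangle}-1\right| .$$

Note that $L(\hat\xi,\xi)$ is an upper bound for both $\|\hat\xi-\xi\|$ and $|m(\hat\xi)/m(\xi)-1|$.

**Theorem 2.1.** *Fix $P$, $n$, an integer $\ell\ge0$ and real numbers $m,t>0$. With probability at least $1-36(1+t)e^{-t}$,*

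$$1-\frac\ell m-\sqrt{\frac{2t}m}\ \le\ \frac{1-\langle v,\hat\xi\rangle}{1-\langle v,\xi\rangle}\ \le\ \Big(1+\frac\ell m\Big)\Big(1+\sqrt{\frac{2t}m}+\frac tm\Big)$$

*simultaneously for all $\xi$ with $m(\xi)\ge m$, all $\ell$-corrupted sample $\xi$-quantiles, and all $v\in\mathcal S$.*

Neither $n$, nor $P$, nor the dimension appears in the bound. An entire quantile contour with breakdown count $m$, in an infinite-dimensional space, is thus estimated at the rate of the univariate $m$th order statistic. In particular, $L(\hat\xi,\xi)\to0$ uniformly in probability as soon as $m\to\infty$ and $\ell/m\to0$, even if $P$ and $\mathcal H$ change with $n$.

The proof writes each directional count as a mixture of tail counts of one-dimensional Gaussian projections of the data. The underlying identity for Gaussian signs is classical; see, e.g., [20]. What we use is that the mixing weights are nonnegative, which preserves relative errors, and that their entropy does not depend on $v$, which gives uniformity at a constant cost.

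The lower bound in Theorem 2.1 is void when $\ell$ is close to $m$. The next result covers the whole range below the breakdown point.

**Theorem 2.2.** *Fix $P$, $n$, $t>0$ and $0\le\ell<m$. With probability at least $1-18(1+t)e^{-t}$,*

$$m(\hat\xi)\ \ge\ (m-\ell)\exp\Big(-\sqrt{\frac{2t}{m-\ell}}-\frac t{m-\ell}\Big)$$

*for all $\xi$ with $m(\xi)\ge m$ and all $\ell$-corrupted sample $\xi$-quantiles.*

All these corrupted quantiles therefore lie in a population quantile region of explicit order, which is a bounded and non-random set. By Corollary 2.2 of [18], no bounded set has this property when $\ell\ge m(\xi)$.

The rate in Theorem 2.1 cannot be improved by using another estimator.

**Theorem 2.3.** *Fix $\mathcal H$, $n$, $\ell$ and $\xi\in\mathcal B$, and put $m=m(\xi)$. For any measurable $T:\mathcal H^n\to\mathcal H$, there exist a probability measure $P$ and a (possibly randomized) $\ell$-corruption such that, with probability at least $1/4$,*

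$$\inf_{\|\zeta\|\le1}L\Big(R\big((T(Y_1,\dots,Y_n),\zeta);P\big),\,\xi\Big)\ \ge\ \frac1{16}\min\Big(1,\frac1{\sqrt m}+\frac\ell m\Big).$$

We close the section with a ratio limit theorem for the spatial depth $D(x;P):=\max_\zeta\{1-\|R((x,\zeta);P)\|\}$ of [25].

**Theorem 2.4.** *Fix $P$, $n$, $\ell$ and $0<t\le m$. With probability at least $1-36(1+t)e^{-t}$, the empirical measure $P^Y_n$ of every $\ell$-corruption satisfies*

$$\sup_{x:\ D(x;P)\ge2m/n}\left|\frac{D(x;P_n^Y)}{D(x;P)}-1\right|\le\frac\ell m+2\sqrt{\frac tm}.$$

Small depths are the relevant ones in outlier detection. They are thus estimated consistently in ratio down to any level of larger order than $1/n$, in any dimension.

## 3. The Euclidean error: a trivariate approach

In dimension one and for $\ell=0$, Theorem 2.1 says that $n\|\hat\xi-\xi\|$ is at most of order $\sqrt m$ at any given order with breakdown count $m\ge1$. In higher dimensions, the loss $L$ is less demanding in directions orthogonal to $\xi$, so the Euclidean error needs a separate study. Let

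$$\lambda_1(y):=\log(e+y),\qquad\lambda_2(y):=\log\log(e^e+y).$$

The key result is the following variance-sensitive inequality, in which the square roots are read as zero when $\sigma=0$.

**Theorem 3.1.** *Fix $P$, $n$ and $t\ge1$. With probability at least $1-e^{-t}$, the following holds.*

*(i) For all marked points $a,a'$, with $\sigma^2=P\|s_a-s_{a'}\|^2$,*
$$n\|(P_n-P)(s_a-s_{a'})\|\le C\Big\{\sqrt{n\sigma^2(\lambda_1(\sigma^{-2})+t)}+\lambda_1(n)+t\Big\}.$$

*(ii) For all marked points $a$ and all $u\in\mathcal S$, with $\sigma^2=P\|s_a-u\|^2$,*
$$n\|(P_n-P)s_a\|\le C\Big\{\sqrt{n\sigma^2(\lambda_2(\sigma^{-2})+t)}+\lambda_2(n)+t\Big\}.$$

One-dimensional projections do not preserve these variances: the projections of two unit vectors have opposite signs with a probability proportional to their angle, not to its square. We project onto $\mathbb R^3$ instead. Three is the smallest dimension in which the inverse squared norm of a Gaussian vector is integrable, and this is what preserves variances. The iterated logarithm in (ii) comes from a geometric property of narrow cones (Lemma B.2).

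For $\xi\in\mathcal B$ and $m=m(\xi)$, put

$$\Gamma(\xi):=\ell+\sqrt{m(\lambda_2(n/m)+t)}+\lambda_2(n)+t .$$

**Theorem 3.2.** *Fix $P$, $n$, $\ell$ and $t\ge1$. With probability at least $1-e^{-t}$, we have $n\|\hat\xi-\xi\|\le C\,\Gamma(\xi)$ for all $\xi\in\mathcal B$ and all $\ell$-corrupted sample $\xi$-quantiles.*

One might suspect that the factor $\lambda_2(n/m)$ is only the price of uniformity in the order, as it is on the line. The next result shows that it is needed for a single contour.

**Theorem 3.3.** *Let $\dim\mathcal H\ge2$. There exists an absolute constant $\alpha_0<1$ such that the following holds for any $\alpha\in[\alpha_0,1)$ and all $n$ large enough, with $m=n(1-\alpha)/2$. For some finitely supported $P$, with probability at least $1/2$, there is an index $\xi$ of order $\alpha$ and an uncorrupted sample $\xi$-quantile such that*
$$n\|\hat\xi-\xi\|\ge\sqrt{m\,\lambda_2(n/m)}.$$

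The worst-case Euclidean error of an extreme contour therefore changes order between dimensions one and two, and not afterwards. In particular, the loss $L$ cannot be replaced with $\|\hat\xi-\xi\|/(1-\|\xi\|)$ in Section 2.

## 4. A Bahadur–Kiefer theorem

Theorem 4.1 of [18] describes the effect of remote contamination as a shift of the index. We now show that sampling also acts as an explicit shift, and that the two shifts add up.

**Theorem 4.1.** *Fix $P$, $n$, $\ell$ and $t\ge1$, and let $\Lambda=\lambda_1(n)+t$. With probability at least $1-e^{-t}$, the following holds for all $\xi\in\mathcal B$, all marked $\xi$-quantiles $a$ of $P$, all $\ell$-corruptions $Y_1,\dots,Y_n$, and all marked $\xi$-quantiles $\hat a$ of their empirical measure:*

$$\hat\xi=\xi-\frac1n\sum_{i=1}^n\big(s_a(X_i)-\xi\big)-\frac1n\sum_{i=1}^n\big(s_{\hat a}(Y_i)-s_{\hat a}(X_i)\big)+r_n(\xi), \tag{4.1}$$

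*where*
$$n\|r_n(\xi)\|\le C\big\{\sqrt{\Gamma(\xi)\Lambda}+\Lambda\big\}.$$

*In particular, for $\ell=0$,*
$$\sup_{\xi\in\mathcal B}\|r_n(\xi)\|=O_{\mathbb P}\big(n^{-3/4}(\log n)^{1/2}\big), \tag{4.2}$$
*uniformly in $P$ and $\mathcal H$.*

The first sum in (4.1) has independent, centered and bounded terms. The second has at most $\ell$ nonzero terms, and $s_{\hat a}(Y_i)\to-v$ if $Y_i$ escapes in direction $v$ while $\hat x$ stays bounded.

The rate in (4.2) is optimal in every $\mathcal H$. Indeed, let $P$ be atomless and carried by a line with direction $u$, and take $\xi=(2\tau-1)u$ with $\tau\in(0,1)$. Then $r_n(\xi)=2(G_n^{-1}(\tau)+G_n(\tau)-2\tau)u+O(1/n)$, where $G_n$ is a uniform empirical distribution function. Kiefer [14] showed that $n^{3/4}(\log n)^{-1/2}\sup_\tau|G_n^{-1}(\tau)+G_n(\tau)-2\tau|$ converges in distribution to a positive random variable.

No regularity of $P$ is needed because the index controls the variance in Theorem 3.1(i). For every $P$,

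$$P\|s_a-s_{a'}\|^2\le2\|R(a;P)-R(a';P)\|. \tag{4.3}$$

A first consequence is that the mean squared error of the index is asymptotically the same for all atomless distributions, in all dimensions.

**Corollary 4.1.** *Let $P$ be atomless and $n\ge3$. Fix $\xi=\alpha u$ with $m=m(\xi)\ge(\log n)^3$. Then any measurable choice of uncorrupted sample $\xi$-quantile satisfies*

$$\left|\Big(\frac{n\,\mathbb E\|\hat\xi-\xi\|^2}{1-\alpha^2}\Big)^{1/2}-1\right|\le C\Big(\frac{(\log n)^3}m\Big)^{1/4}.$$

A second consequence is that the limiting distribution of a sample quantile reduces to a deterministic question about the population quantile map.

**Corollary 4.2.** *Fix $P$, $\xi\in\mathcal B$ and a marked $\xi$-quantile $a$ of $P$. For any measurable choice of uncorrupted sample $\xi$-quantile, $\sqrt n(\hat\xi-\xi)$ converges in distribution to a centered Gaussian vector $N$ with the covariance of $s_a(X_1)$. Assume further that $P$ has a unique $\eta$-quantile $\mu_\eta$ for each $\eta$ near $\xi$, and that there are numbers $c_n$ and a map $G$ such that $c_n(\mu_{\xi+h_n/\sqrt n}-\mu_\xi)\to G(h)$ whenever $h_n\to h$. Then $c_n(\hat x-\mu_\xi)$ converges in distribution to $G(N)$.*

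A differentiable quantile map gives $c_n=\sqrt n$ and the usual Gaussian limit, but $G$ need not be linear.

## 5. Extreme quantiles

To pass from the index to the location as $\alpha\to1$, some condition on the tail of $P$ is necessary, already on the line. We take $\mathcal H=\mathbb R^d$ and consider two regimes, which correspond to those studied by Girard and Stupfler in [11] and [10].

- **(a)** $P$ has finite second moments and is not carried by a line.
- **(b)** $P$ is regularly varying with index $\gamma\in(0,2)$, and its limit measure $\nu$ is not carried by a halfline issued from the origin.

In (b), regular variation means that $\bar F(r):=\mathbb P[\|X_1\|>r]$ is regularly varying with exponent $-\gamma$ and that, for each $\eta>0$, the measures $\mathbb P[X_1/r\in\cdot\,]/\bar F(r)$ converge weakly to $\nu$ on $\{\|z\|>\eta\}$ as $r\to\infty$. The measure $\nu$ is then homogeneous of degree $-\gamma$, hence atomless.

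**Theorem 5.1.** *Let $P$ on $\mathbb R^d$ satisfy (a) or (b). Assume that $\alpha_n\to1$, $n(1-\alpha_n)\to\infty$ and $\ell_n=o(n(1-\alpha_n))$. Then*
$$\sup\frac{\|\hat x-x\|}{\|x\|}\to0$$
*in probability. The supremum is over all $u\in\mathcal S$, all $\alpha_nu$-quantiles $x$ of $P$, and the locations $\hat x$ of all $\ell_n$-corrupted sample $\alpha_nu$-quantiles.*

The condition $n(1-\alpha_n)\to\infty$ is the one that defines intermediate order statistics in univariate extreme value theory.

## 6. Summary and final comments

The breakdown count of a spatial quantile is also its effective sample size. It determines the relative error of the index under sampling and contamination and, together with logarithmic factors, the Euclidean error and the Bahadur–Kiefer remainder. The constants do not depend on the distribution or on the dimension.

These statements concern the index. Statements on the location need further information on $P$, as in Corollary 4.2 and Theorem 5.1. Also, our optimality claims concern the worst case: for regular distributions in dimension at least two, remainders smaller than (4.2) are known at a fixed index ([5], [15]).

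Two questions remain open. (1) We do not know whether the ratio in Corollary 4.1 tends to one under the sole condition $m\to\infty$. (2) Our arguments rely on the inner product, and it would be interesting to identify the Banach spaces in which Theorem 2.1 remains valid.

## Appendix A: Proofs for Section 2

Fix an orthonormal basis $(e_j)$ of $\mathcal H$ and independent standard normal variables $(g_j)$, independent of the data. Let $g(z):=\sum_jg_j\langle z,e_j\rangle$ if the series converges, and $g(z):=0$ otherwise. This map is jointly Borel. On the span of any finitely many fixed vectors, it is almost surely linear, and it is centered Gaussian with covariance $\langle\cdot,\cdot\rangle$. We write $\mathbb E_g$ for integration over $g$ with the data held fixed.

The suprema used in Appendices A and B for a given projection are taken over finite-dimensional parameters of jointly Borel functions. They are universally measurable, so Fubini's theorem applies to them.

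**Lemma A.1.** *Let $Q_n$ be the empirical measure of $n$ independent variables with distribution $Q$ on $\mathbb R$. For $\theta\in\mathbb R$, let*
$$S:=\sup_J\big\{\theta nQ_n[J]-(e^\theta-1)nQ[J]\big\},$$
*where $J$ ranges over all open or closed halflines. Then $\mathbb P[S>y]\le4e^{-y}$ for all $y>0$.*

PROOF. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put $N_k(\tau):=\#\{i\le k:U_i\le\tau\}$. By the quantile transformation, the supremum over left halflines is stochastically dominated by $S_n$, where
$$S_k:=\sup_{0\le\tau\le1}\{\theta N_k(\tau)-(e^\theta-1)n\tau\}.$$
By symmetry, so is the supremum over right halflines.

Let $K$ be an independent Poisson variable with mean $n$. Then $N_K$ is a Poisson process with rate $n$, and the maximal inequality for its exponential martingale gives $\mathbb P[S_K>y]\le e^{-y}$. We have $S_K\ge S_n$ on $\{K\ge n\}$ if $\theta\ge0$, and on $\{K\le n\}$ if $\theta<0$. Both events are independent of $S_n$ and have probability at least $1/2$, since $n$ is a median of $K$ ([7]). Hence $\mathbb P[S_n>y]\le2e^{-y}$, and the result follows. □

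For a marked point $a$, a vector $v\in\mathcal S$ and a probability measure $Q$ on $\mathcal H$, write
$$k(a,v;Q):=\frac n2\big(1-\langle v,R(a;Q)\rangle\big).$$

**Lemma A.2.** *Fix $\theta\in\mathbb R$ and $t>0$. With probability at least $1-18(1+t)e^{-t}$,*
$$\theta\,k(a,v;P_n)-(e^\theta-1)\,k(a,v;P)\le t\qquad\text{for all }a\text{ and all }v\in\mathcal S .$$

PROOF. Fix $a=(x,\zeta)$ and $v$, and let $w:=\sqrt{\pi/2}\,|g(v)|$. Then $\mathbb E_gw=1$ and $\mathbb E_gw^2=\pi/2$. For $y\ne0$, regressing $g(v)$ on $g(y)$ gives
$$\mathbb E_g[w\operatorname{sign}(g(v))\operatorname{sign}(g(y))]=\langle v,y\rangle/\|y\| .$$
Let $J_g$ be the open halfline $\{r:g(v)(r-g(x))>0\}$, let $\bar J_g$ be its closure, and put $\beta:=(1-\langle v,\zeta\rangle)/2\in[0,1]$. For every $z\in\mathcal H$,

$$\frac{1-\langle v,s_a(z)\rangle}2=\mathbb E_g\Big[w\big\{(1-\beta)\,\mathbb I[g(z)\in J_g]+\beta\,\mathbb I[g(z)\in\bar J_g]\big\}\Big]. \tag{A.1}$$

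For $z\ne x$, this is the previous identity with $y=x-z$. For $z=x$, both sides equal $\beta$.

Let $S_g$ be the statistic of Lemma A.1 for the sample $g(X_1),\dots,g(X_n)$, whose terms are independent and identically distributed given $g$. Integrating (A.1) with respect to $P_n$ and $P$ yields
$$\theta\,k(a,v;P_n)-(e^\theta-1)\,k(a,v;P)\le\mathbb E_g[wS_g].$$
For $c\in(0,1)$, Jensen's inequality with respect to the density $w$ gives
$$c\,\mathbb E_g[wS_g]=\mathbb E_g\Big[w\log\frac{e^{cS_g}}w\Big]+\mathbb E_g[w\log w]\le\log\Big(\frac\pi2\,\mathbb E_ge^{cS_g}\Big).$$
The right-hand side depends on neither $a$ nor $v$. By Lemma A.1, $\mathbb E\,\mathbb E_ge^{cS_g}\le4/(1-c)$. By Markov's inequality, the right-hand side exceeds $ct$ with probability at most $2\pi e^{-ct}/(1-c)$. For $c=t/(1+t)$, this is at most $2\pi e(1+t)e^{-t}\le18(1+t)e^{-t}$. □

The left-hand side of (A.1) lies in $[0,1]$, so every $\ell$-corruption satisfies

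$$|k(a,v;P_n^Y)-k(a,v;P_n)|\le\ell. \tag{A.2}$$

PROOF OF THEOREM 2.1. Put $\tau:=t/m$ and $\varepsilon:=\sqrt{2\tau}+\tau$. Apply Lemma A.2 with $\theta_1:=\sqrt{2\tau}$ and with $-\theta_2$, where $\theta_2:=\log(1+\varepsilon)\le\sqrt{2\tau}$. For $\xi$, $\hat a$ and $v$ as in the statement, let
$$k:=\frac n2(1-\langle v,\xi\rangle)=k(\hat a,v;P_n^Y)\ge m,\qquad\hat k:=\frac n2(1-\langle v,\hat\xi\rangle)=k(\hat a,v;P).$$
By (A.2), $(e^{\theta_1}-1)\hat k\ge\theta_1(k-\ell)-t$. Since $1-\theta/2\le\theta/(e^\theta-1)\le1$ for $\theta>0$, we obtain
$$\frac{\hat k}k\ge1-\frac{\theta_1}2-\frac\ell m-\frac\tau{\theta_1}=1-\frac\ell m-\sqrt{2\tau}.$$
Similarly, $(1-e^{-\theta_2})\hat k\le\theta_2(k+\ell)+t$. Since $1-e^{-\theta_2}=\varepsilon/(1+\varepsilon)$ and $\theta_2+\tau\le\varepsilon$,
$$\frac{\hat k}k\le\Big(1+\frac\ell m\Big)\frac{\theta_2+\tau}{1-e^{-\theta_2}}\le\Big(1+\frac\ell m\Big)(1+\varepsilon).\qquad\square$$

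PROOF OF THEOREM 2.2. Put $\tau:=t/(m-\ell)$, $y:=\sqrt{2\tau}$ and $\theta:=y+\tau$. Lemma A.2 and (A.2) give $k(\hat a,v;P)\ge(m-\ell)y/(e^\theta-1)$ for all $v$. Now, $y\ge1-e^{-\theta}$. This is clear if $y\ge1$, and otherwise follows from $-\log(1-y)\ge y+y^2/2=\theta$. Hence $k(\hat a,v;P)\ge(m-\ell)e^{-\theta}$, and it remains to take the infimum over $v$. □

PROOF OF THEOREM 2.3. Let $\varepsilon$ be the announced lower bound. Write $\xi=\alpha u$, $b:=(1-\alpha)/2$ and $p_\pm:=(1\pm\varepsilon)b$, and let $P_\pm:=(1-p_\pm)\delta_0+p_\pm\delta_u$. Consider a marked point $a=(x,\zeta)$.

If $x=0$, then $1-\langle u,R(a;P_+)\rangle\ge2p_+=(1+\varepsilon)(1-\alpha)$, so the loss under $P_+$ is at least $\varepsilon$.

If $x\ne0$, let $v:=x/\|x\|$. Monotonicity of the subdifferential of the norm gives $\langle v,s_a(u)\rangle\ge-\langle v,u\rangle$. Since $b(1+r)\le1-\alpha r$ on $[-1,1]$,
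$$1-\langle v,R(a;P_-)\rangle=p_-(1-\langle v,s_a(u)\rangle)\le p_-(1+\langle v,u\rangle)\le(1-\varepsilon)(1-\langle v,\xi\rangle).$$
So the loss under $P_-$ is at least $\varepsilon$. It thus suffices to arrange that $\mathbb P_+[T=0]+\mathbb P_-[T\ne0]\ge1/2$.

If $\varepsilon\le1/(8\sqrt m)$, we do not corrupt the data. The Kullback–Leibler divergence of $P_-^{\otimes n}$ from $P_+^{\otimes n}$ is at most $n(p_+-p_-)^2/(p_+(1-p_+))\le16m\varepsilon^2\le1/4$, and Pinsker's inequality gives the claim.

Otherwise, $\varepsilon\le\ell/(8m)$. Couple samples from $P_+$ and $P_-$ so that the expected number of positions in which they differ is $2m\varepsilon\le\ell/4$. With probability at least $1/2$, they differ in at most $\ell$ positions. On this event, corrupt the first sample into the second one, and leave the second one unchanged. Then $T$ takes the same value in both experiments, which gives the claim. □

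PROOF OF THEOREM 2.4. Apply Lemma A.2 with $\pm\theta$, where $\theta:=\sqrt{t/m}\le1$. Since $(e^\theta-1)/\theta\le1+\theta$ and $(1-e^{-\theta})/\theta\ge1-\theta$, (A.2) gives
$$(1-\theta)k(a,v;P)-\ell-t/\theta\le k(a,v;P_n^Y)\le(1+\theta)k(a,v;P)+\ell+t/\theta$$
for all $a$ and $v$. We have $nD(x;Q)/2=\sup_\zeta\inf_vk((x,\zeta),v;Q)$, so the same inequalities relate $nD(x;P_n^Y)/2$ and $nD(x;P)/2$. Dividing by the latter, which is at least $m$, proves the result. □

## Appendix B: Proofs for Section 3

We repeatedly use the elementary inequality (Lemma A.1 in [18])

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|},\qquad y,y'\ne0. \tag{B.1}$$

Let $\Pi z\in\mathbb R^3$ be the vector formed by three independent copies of $g(z)$. Put $\varphi(y):=\|y\|\,\Pi y/\|\Pi y\|$, with $\varphi(y):=0$ if $\Pi y=0$.

**Lemma B.1.** *There is an absolute constant $c_3>0$ such that, for all $v,y,y'\in\mathcal H$,*
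$$\mathbb E_\Pi\langle\Pi v,\varphi(y)\rangle=c_3\langle v,y\rangle\qquad\text{and}\qquad\mathbb E_\Pi\|\varphi(y)-\varphi(y')\|^2\le20\|y-y'\|^2 .$$

PROOF. Let $Z$ be standard normal in $\mathbb R^3$. Regressing $\Pi v$ on $\Pi y$ gives the identity, with $c_3=\mathbb E\|Z\|$. For the inequality, we may assume that $\|y\|\ge\|y'\|>0$. Let $y_0:=y/\|y\|$ and write $y-y'=\beta y_0+h$ with $h\perp y_0$. By (B.1),
$$\|\varphi(y)-\varphi(y')\|\le\|y-y'\|+2\,\frac{\|\Pi(y-y')\|}{\|\Pi y_0\|}.$$
The vectors $\Pi h$ and $\Pi y_0$ are independent, and $\mathbb E\|Z\|^{-2}=1$. The last fraction therefore has second moment $\beta^2+3\|h\|^2\le3\|y-y'\|^2$. The result follows from $(1+2\sqrt3)^2\le20$. □

The next lemma bounds a local envelope. The use of such envelopes in ratio inequalities follows [9]. The configuration excluded in the proof is a version, with a margin, of the one that defines the star number in [13].

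**Lemma B.2.** *Let $Q$ be a probability measure on $\mathbb R^3$ and let $\delta\in(0,4]$. Let $\mathcal E$ be a countable set of pairs $(a,u)$, made of a marked point and a unit vector, such that $Q\|s_a-u\|^2\le\delta$. Then $F:=\sup_{\mathcal E}\|s_a-u\|$ satisfies $QF^2\le C\delta\lambda_1(1/\delta)$.*

PROOF. We show that, for $0<\theta<2/41$,

$$Q[F>41\theta]\le110\,\delta/\theta^2. \tag{B.2}$$

Since $F\le2$, the result then follows from $QF^2\le\delta+\int_{\sqrt\delta}^22y\,Q[F>y]\,dy$.

Assume that (B.2) fails. Draw $z_1,\dots,z_{11}$ independently from $Q$ conditioned on $\{F>41\theta\}$. Let $(a_i,u_i)$ be the first element of $\mathcal E$ such that $\|s_{a_i}(z_i)-u_i\|>41\theta$. For each of the $110$ ordered pairs $i\ne j$, Markov's inequality shows that $\|s_{a_i}(z_j)-u_i\|>\theta$ has probability less than $1/110$. Hence there is a configuration for which
$$\|s_{a_i}(z_i)-u_i\|>41\theta\qquad\text{and}\qquad\|s_{a_i}(z_j)-u_i\|\le\theta\quad\text{for all }j\ne i .$$
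Its points are distinct. Let $x_i$ be the location of $a_i$, put $d_i:=\|z_i-x_i\|$, and consider the convex cone
$$K_i:=\{x_i-ry:\ r\ge0,\ \|y\|=1,\ \|y-u_i\|\le\theta\}.$$
It contains $z_j$ for every $j\ne i$. Moreover,

$$\|z_i-z\|\ge20\,\theta d_i\qquad\text{for all }z\in K_i. \tag{B.3}$$

This is trivial if $d_i=0$ or $z=x_i$. Otherwise, it follows from (B.1), because the directions of $x_i-z_i$ and $x_i-z$ are at distance at least $40\theta$.

Fix $k$. Among the points $z_j$ with $j\ne k$, let $z_{p(k)}$ be one that is closest to $x_k$ and $z_{q(k)}$ one that is farthest. Let $i\notin\{k,p(k),q(k)\}$. The segment from $z_{p(k)}$ to $z_{q(k)}$ lies in $K_i\cap K_k$, and it contains a point $z$ with $\|z-x_k\|=\|z_i-x_k\|$. As $z$ and $z_i$ both belong to $K_k$, we have $\|z_i-z\|\le2\theta\|z_i-x_k\|$. With (B.3), this gives

$$d_i\le\frac{\|z_i-x_k\|}{10}\le\frac{\|z_i-z_k\|+d_k}{10}. \tag{B.4}$$

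Remove the edges $\{k,p(k)\}$ and $\{k,q(k)\}$, for $k=1,\dots,11$, from the complete graph on eleven vertices. At least $33$ edges remain. By Mantel's theorem, a triangle-free graph on eleven vertices has at most $30$ edges, so a triangle remains.

For any two vertices $i,k$ of this triangle, (B.4) holds in both orders, whence $d_i\le\|z_i-z_k\|/9$. In particular, $z_k\ne x_i$. By (B.1), the direction of $z_i-z_k$ is within $2/9$ of $s_{a_i}(z_k)$, hence within $2/9+\theta<1/2$ of $u_i$. The directions of the two sides that meet at $z_i$ are thus at distance less than one. All three angles of the triangle formed by these points are then smaller than $\pi/3$, a contradiction. □

We need one standard inequality for empirical processes. It is obtained by combining Corollary 5.1 of [6] (see also [9]) with Talagrand's inequality in the form given in [3].

**Lemma B.3.** *Let $\mathcal F$ be a countable class of real Borel functions with envelope $F\le2$. Assume that, for every finitely supported probability measure $Q'$ and every $\varepsilon\in(0,1]$, the class is covered by $(A/\varepsilon)^V$ balls of $L^2(Q')$ with radius $\varepsilon\|F\|_{L^2(Q')}$. Let $\delta>0$ satisfy $\sup_{\mathcal F}Qf^2\le\delta\le QF^2$, and put $\kappa:=\log(e\,QF^2/\delta)$. Then, for any $y>0$, the empirical measure $Q_n$ of $n$ independent observations from $Q$ satisfies*
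$$\sup_{\mathcal F}n|(Q_n-Q)f|\le C_{A,V}\big\{\sqrt{n\delta(\kappa+y)}+\kappa+y\big\}$$
*with probability at least $1-e^{-y}$.*

On $\mathbb R^3$, let $\mathcal F_1$ be the class of all functions $s_a-s_{a'}$, and let $\mathcal F_2$ be the class of all functions $s_a-u$ with $\|u\|=1$. For $j=1,2$, put $h_j(s):=s\lambda_j(1/s)$ and $h_j(0):=0$. As the perspective of a concave function, $h_j$ is concave. Being nonnegative on $[0,\infty)$, it is also nondecreasing and subadditive.

**Lemma B.4.** *There is an absolute constant $C_0$ such that, for any $Q$ on $\mathbb R^3$, any $j\in\{1,2\}$ and any $y\ge1$, with probability at least $1-e^{-y}$,*

$$n\|(Q_n-Q)f\|\le C_0\Big\{\sqrt{n\,h_j(Q\|f\|^2)}+\sqrt{ny\,Q\|f\|^2}+\lambda_j(n)+y\Big\}\quad\text{for all }f\in\mathcal F_j. \tag{B.5}$$

PROOF. First restrict locations to rational points and atoms of $Q$, marks to rational points, and $u$ to a countable dense subset of the sphere. The classes are then countable.

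The subgraph of a coordinate of $s_a$, or of $s_a-u$, is a Boolean combination of a bounded number of polynomial inequalities of degree at most four. These coordinates thus form VC-subgraph classes (Lemmas 2.6.15 and 2.6.17 in [24]). By Theorem 2.6.7 in [24], any subclass satisfies the covering condition of Lemma B.3 for any envelope, with absolute $A$ and $V$. Covering both terms separately, we see that the coordinates of $\mathcal F_1$ satisfy this condition for the envelope $F\equiv2$.

Let $\delta_i:=4\cdot2^{-i}$ for $i=0,\dots,I$, where $I$ is the first integer with $\delta_I\le1/n$. Apply Lemma B.3 to each of the three coordinates of $\{f\in\mathcal F_j:Q\|f\|^2\le\delta_i\}$, with $y+3+2\log(i+1)$ in place of $y$. For $j=1$, use the envelope $2$. For $j=2$, use $\max(F,\sqrt{\delta_i})$, with $F$ from Lemma B.2. In both cases,
$$\kappa+\log(i+1)\le C\lambda_j(1/\delta_i),$$
and the failure probabilities sum to less than $e^{-y}$.

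Given $f$, take the largest $i\le I$ such that $Q\|f\|^2\le\delta_i$. If $i<I$, then $\delta_i\le2Q\|f\|^2$, which gives (B.5). If $i=I$, then $1/(2n)<\delta_i\le1/n$, and the bound obtained is at most $C(\lambda_j(n)+y)$.

It remains to remove the restrictions. Almost surely, no value other than an atom of $Q$ occurs twice in the sample. Any $f\in\mathcal F_j$ is a pointwise limit of functions from the countable subclass, except possibly at two points that are not atoms of $Q$. Passing to the limit therefore adds at most $4$ to the left-hand side of (B.5). □

PROOF OF THEOREM 3.1. We treat (i) with $j=1$ and (ii) with $j=2$. In case (ii), write $s_{a'}$ for the constant function $u$, so that $(P_n-P)s_a=(P_n-P)(s_a-s_{a'})$.

Let $Q^\Pi$ and $Q_n^\Pi$ be the images of $P$ and $P_n$ under $\Pi$. Let $S_\Pi$ be the smallest $y\ge2$ for which (B.5) holds for these measures. Lemma B.4 gives $\mathbb E\,\mathbb E_\Pi e^{S_\Pi/2}\le e+e^{-1}\le4$. Put $S_*:=(\mathbb E_\Pi S_\Pi^2)^{1/2}$. The function $r\mapsto e^{\sqrt r/2}$ is convex on $[4,\infty)$, so that $\mathbb Ee^{S_*/2}\le4$. Hence $S_*\le7t$ with probability at least $1-e^{-t}/2$. Fix a sample in this event.

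Given $a=(x,\zeta)$, let $a^\Pi:=(\Pi x,\varphi(\zeta))$. For each $z$, we have $\varphi(s_a(z))=s_{a^\Pi}(\Pi z)$ for almost all $\Pi$. Let $f_\Pi:=s_{a^\Pi}-s_{(a')^\Pi}$ in case (i) and $f_\Pi:=s_{a^\Pi}-\varphi(u)$ in case (ii). Then $f_\Pi\in\mathcal F_j$ almost surely. Put $\sigma_\Pi^2:=Q^\Pi\|f_\Pi\|^2$. By Lemma B.1 and Fubini's theorem, $\mathbb E_\Pi\sigma_\Pi^2\le20\sigma^2$ and, for any $v\in\mathcal S$,

$$\begin{aligned}c_3\,n\langle v,(P_n-P)(s_a-s_{a'})\rangle&=\mathbb E_\Pi\big\langle\Pi v,\,n(Q_n^\Pi-Q^\Pi)f_\Pi\big\rangle\\&\le C_0\,\mathbb E_\Pi\Big[\|\Pi v\|\Big\{\sqrt{nh_j(\sigma_\Pi^2)}+\sigma_\Pi\sqrt{nS_\Pi}+\lambda_j(n)+S_\Pi\Big\}\Big].\end{aligned}$$

We have $\mathbb E_\Pi\|\Pi v\|^2=3$ and $\mathbb E_\Pi\|\Pi v\|^4=15$. By Hölder's inequality and the concavity of $h_j$, the last expectation is at most
$$\sqrt{3n\,h_j(20\sigma^2)}+15^{1/4}\sqrt{20\,n\sigma^2S_*}+\sqrt3\,(\lambda_j(n)+S_*).$$
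Now use $h_j(20\sigma^2)\le20h_j(\sigma^2)$ and $S_*\le7t$, and take the supremum over $v$. The event used does not depend on $a$, $a'$ or $u$. Intersecting the events for $j=1$ and $j=2$ concludes the proof. □

Below, we write $\psi_j(s):=h_j(s)+ts$ and $\Lambda_j:=\lambda_j(n)+t$. The function $\psi_j$ is nondecreasing and subadditive. Distinguishing between $s\ge1/n$ and $s<1/n$ shows that

$$n\psi_j(s)\le(ns+1)\Lambda_j. \tag{B.6}$$

PROOF OF THEOREM 3.2. Work on the event of Theorem 3.1. Let $\xi=\alpha u$, $m=m(\xi)$ and $\Delta:=\|\hat\xi-\xi\|$. Since $\|P_ns_{\hat a}-\xi\|\le2\ell/n$, we have $n\Delta\le2\ell+n\|(P_n-P)s_{\hat a}\|$. Also,
$$P\|s_{\hat a}-u\|^2\le2(1-\langle u,\hat\xi\rangle)\le\frac{4m}n+2\Delta .$$
Theorem 3.1(ii), subadditivity and (B.6) give
$$n\Delta\le2\ell+C\big\{\sqrt{n\psi_2(m/n)}+\sqrt{n\Delta\Lambda_2}+\Lambda_2\big\}.$$
Since $C\sqrt{n\Delta\Lambda_2}\le n\Delta/2+C^2\Lambda_2/2$, it follows that $n\Delta\le C\Gamma(\xi)$. □

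PROOF OF THEOREM 3.3. Put $\lambda:=\lambda_2(2/(1-\alpha))=\lambda_2(n/m)$, and let $B$ be a Brownian bridge. The process $B(\tau)/\sqrt{\tau(1-\tau)}$ is a stationary Ornstein–Uhlenbeck process in the time $\log(\tau/(1-\tau))$. The maximum of its absolute value over a time interval of length $T$, divided by $\sqrt{2\log T}$, tends to one in probability ([8]). For $\alpha$ close enough to one, we can therefore find $\tau_1<\dots<\tau_J$ in $[2(1-\alpha^2),1/2]$ such that
$$\max_j\frac{|B(\tau_j)|}{\sqrt{\tau_j(1-\tau_j)}}>\sqrt\lambda$$
with probability greater than $3/4$. Put $\tau_0:=0$ and $\tau_{J+1}:=1$.

Let $e_1,e_2$ be orthonormal and let $K>1$. Let $P$ give mass $\tau_j-\tau_{j-1}$ to $z_j:=-K^{2j}e_1$, for $j=1,\dots,J+1$. The joint distribution of the variables $\hat\tau_j:=P_n[\{z_1,\dots,z_j\}]$ does not depend on $K$. By the central limit theorem, for $n$ large, with probability at least $1/2$ there is $j\le J$ such that

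$$2\hat\tau_j(1-\hat\tau_j)>1-\alpha^2\qquad\text{and}\qquad\frac{\sqrt n\,|\hat\tau_j-\tau_j|}{\sqrt{\hat\tau_j(1-\hat\tau_j)}}>\sqrt\lambda. \tag{B.7}$$

Fix such an $n$, such an outcome and such a $j$. There are finitely many outcomes, so it suffices to prove the conclusion for all $K$ large enough.

For $\theta\in[0,\pi/2]$, let $y_\theta:=(\cos\theta)e_1+(\sin\theta)e_2$ and $a_\theta:=(K^{2j+1}y_\theta,0)$. By (B.1), $s_{a_\theta}(z_i)$ is within $2/K$ of $y_\theta$ for $i\le j$, and within $2/K$ of $e_1$ for $i>j$. Thus $\xi_\theta:=R(a_\theta;P_n)$ is within $2/K$ of $(1-\hat\tau_j)e_1+\hat\tau_jy_\theta$, a vector with squared norm
$$1-\hat\tau_j(1-\hat\tau_j)\|y_\theta-e_1\|^2 .$$
We have $\|\xi_0\|=1$ and, by (B.7), $\|\xi_{\pi/2}\|<\alpha$ for $K$ large. Choose $\theta$ with $\|\xi_\theta\|=\alpha$. Then $a_\theta$ is a sample quantile with index $\xi=\xi_\theta$, and its true index is within $2/K$ of $(1-\tau_j)e_1+\tau_jy_\theta$. As $K\to\infty$,
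$$n\|\hat\xi-\xi\|\to n|\hat\tau_j-\tau_j|\sqrt{\frac{1-\alpha^2}{\hat\tau_j(1-\hat\tau_j)}}>\sqrt{n(1-\alpha^2)\lambda}\ge\sqrt{2m\lambda},$$
which proves the result. □

## Appendix C: Proofs for Section 4

**Lemma C.1.** *Inequality (4.3) holds for every $P$ and all marked points $a=(x,\zeta)$ and $a'=(x',\zeta')$.*

PROOF. If $x=x'$, the inequality reads $P[\{x\}]\|\zeta-\zeta'\|^2\le2P[\{x\}]\|\zeta-\zeta'\|$, which is clear. Assume that $x\ne x'$. Fix $z$, and write $s=s_a(z)$, $s'=s_{a'}(z)$, $r=\|x-z\|$ and $r'=\|x'-z\|$. We have $x-x'=rs-r's'$, $r\|s\|^2=r$ and $r'\|s'\|^2=r'$, including when $r$ or $r'$ vanishes. Therefore,
$$\langle x-x',s-s'\rangle=(r+r')(1-\langle s,s'\rangle)\ge\tfrac12\|x-x'\|\,\|s-s'\|^2 .$$
Integrate with respect to $P$ and apply the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 4.1. Work on the event of Theorem 3.1, on which the conclusion of Theorem 3.2 holds. Since $Ps_a=\xi=P_n^Ys_{\hat a}$ and $Ps_{\hat a}=\hat\xi$, the remainder in (4.1) is
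$$r_n(\xi)=-(P_n-P)(s_{\hat a}-s_a).$$
By Lemma C.1 and Theorem 3.2,
$$nP\|s_{\hat a}-s_a\|^2\le2n\|\hat\xi-\xi\|\le C\Gamma(\xi).$$
Theorem 3.1(i) and (B.6) then give the bound on $r_n(\xi)$. If $\ell=0$, the monotonicity of $\psi_2$ shows that $\Gamma(\xi)\le C(\sqrt{nt}+t)$ for all $\xi$, which yields (4.2). □

PROOF OF COROLLARY 4.1. As $P$ is atomless, the $s_a(X_i)$ are independent unit vectors with mean $\xi$. Hence
$$\mathbb E\Big\|\sum_{i=1}^n(s_a(X_i)-\xi)\Big\|^2=n(1-\alpha^2)\ge2m .$$
Since $m\ge1$, we have $\Gamma(\xi)\le\sqrt{m\Lambda}+\Lambda$. For every $t\ge1$, Theorem 4.1 thus gives $n\|r_n(\xi)\|\le C(m^{1/4}\Lambda^{3/4}+\Lambda)$ with probability at least $1-e^{-t}$. Integrating this tail bound and using $m\ge(\log n)^3$, we obtain
$$n\,(\mathbb E\|r_n(\xi)\|^2)^{1/2}\le Cm^{1/4}(\log n)^{3/4}.$$
The result follows from the triangle inequality in $L^2$. □

PROOF OF COROLLARY 4.2. The first claim follows from (4.1), (4.2) and the central limit theorem for bounded vectors in a separable Hilbert space. With probability tending to one, $\hat\xi$ lies in the neighbourhood of $\xi$ in which quantiles are unique, and then $\hat x=\mu_{\hat\xi}$. The second claim thus follows from the extended continuous mapping theorem (Theorem 1.11.1 in [24]). □

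## Appendix D: Proofs for Section 5

The following lemma is a version of the population asymptotics in [10] and [11] that allows the direction to vary. Let $\rho(r):=r^{-2}$ in case (a), and $\rho:=\bar F$ in case (b).

**Lemma D.1.** *Under (a) or (b), there is a function $\kappa:\mathcal S\to(0,\infty)$ with the following property. If $a_k=(r_ky_k,\zeta_k)$ with $r_k\to\infty$, $y_k\in\mathcal S$ and $y_k\to y$, then $R_k:=R(a_k;P)\to y$ and*
$$1-\|R_k\|^2\sim\kappa(y)\rho(r_k).$$

PROOF. By (B.1), for every $z$,
$$\|s_{a_k}(z)-y_k\|\le2\min(\|z\|/r_k,1)\quad\text{and}\quad0\le1-\langle y_k,s_{a_k}(z)\rangle\le2\min(\|z\|^2/r_k^2,1).$$
In particular, $R_k\to y$. We use the identity

$$1-\|R_k\|^2=2\int(1-\langle y_k,s_{a_k}\rangle)\,dP-\|R_k-y_k\|^2. \tag{D.1}$$

In case (a), $r_k(s_{a_k}(z)-y_k)\to-(z-\langle z,y\rangle y)$ for each $z$. By dominated convergence, $r_k^2(1-\|R_k\|^2)$ tends to the trace of the covariance matrix of $X_1-\langle X_1,y\rangle y$. This trace is positive, as $P$ is not carried by a line.

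In case (b), $\|R_k-y_k\|\le2r_k^{-1}\int_0^{r_k}\bar F\le r_k^{-\min(\gamma,1)+o(1)}$. Since $2\min(\gamma,1)>\gamma$, the last term of (D.1) is $o(\bar F(r_k))$. In the first term, rescale $z$ by $r_k$. The integrands are bounded, and they converge locally uniformly on $\{z\ne y\}$ to
$$f(z):=1-\Big\langle y,\frac{y-z}{\|y-z\|}\Big\rangle .$$
As $\nu$ is atomless, the integral over $\{\|z\|>\eta\}$, divided by $\bar F(r_k)$, tends to $\int_{\|z\|>\eta}f\,d\nu$. By Karamata's theorem ([2]), the corresponding contribution of $\{\|z\|\le\eta\}$ has upper limit at most $2\gamma\eta^{2-\gamma}/(2-\gamma)$. Letting $\eta\to0$ gives the result with $\kappa(y)=2\int f\,d\nu<\infty$.

If this integral were zero, $\nu$ would be carried by $\{ry:r\le1\}$. By homogeneity, it would then be carried by $\{ry:r\le0\}$, which (b) excludes. □

PROOF OF THEOREM 5.1. Apply Theorem 2.1 with $m=n(1-\alpha_n)/2$ and $t=\sqrt m$. With probability tending to one, all the quantiles in the statement satisfy $L(\hat\xi,\alpha_nu)\le\varepsilon_n$, for a deterministic sequence $\varepsilon_n\to0$. It thus suffices to prove the following deterministic claim. Let $a_k$ and $a_k'$ be marked points with locations $x_k,x_k'$ and indices $\xi_k=R(a_k;P)\in\mathcal B$ and $\xi_k'=R(a_k';P)$. If $\|\xi_k\|\to1$ and $L(\xi_k',\xi_k)\to0$, then $\|x_k'-x_k\|/\|x_k\|\to0$.

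Arguing along subsequences, we may assume that $\xi_k$, hence also $\xi_k'$, converges to some $u\in\mathcal S$. Suppose that a subsequence of $(x_k)$ converges to a point $x$. Since $\int(1-\langle u,s_{a_k}\rangle)\,dP\to0$, Fatou's lemma shows that $P$ is carried by the halfline $\{x-ru:r\ge0\}$. Both (a) and (b) exclude this. Thus $\|x_k\|\to\infty$, and likewise $\|x_k'\|\to\infty$.

By Lemma D.1 and the compactness of $\mathcal S$, the directions of $x_k$ and $x_k'$ both tend to $u$, and
$$\frac{\rho(\|x_k'\|)}{\rho(\|x_k\|)}\sim\frac{1-\|\xi_k'\|^2}{1-\|\xi_k\|^2}\to1 .$$
The function $\rho$ is monotone and regularly varying with a negative exponent, so $\|x_k'\|/\|x_k\|\to1$. This proves the claim. □

## References

[1] BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

[2] BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge University Press.

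[3] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] CHAKRABORTY, A. and CHAUDHURI, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Ann. Statist.* **42** 1203–1231.

[5] CHAUDHURI, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

[6] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

[7] CHOI, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* **121** 245–251.

[8] DARLING, D. A. and ERDŐS, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

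[9] GINÉ, E. and KOLTCHINSKII, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143–1216.

[10] GIRARD, S. and STUPFLER, G. (2015). Extreme geometric quantiles in a multivariate regular variation framework. *Extremes* **18** 629–663.

[11] GIRARD, S. and STUPFLER, G. (2017). Intriguing properties of extreme geometric quantiles. *REVSTAT* **15** 107–139.

[12] GNETTNER, F., YEON, H. and KOKOSZKA, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

[13] HANNEKE, S. and YANG, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.* **16** 3487–3602.

[14] KIEFER, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* 299–319. Cambridge University Press.

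[15] KOLTCHINSKII, V. I. (1994). Bahadur–Kiefer approximation for spatial quantiles. In *Probability in Banach Spaces* **9**. Birkhäuser.

[16] KOLTCHINSKII, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

[17] KONEN, D. and PAINDAVEINE, D. (2025). Existence and breakdown analysis of M-quantiles in general Hilbert spaces. *Electron. J. Stat.*

[18] KONEN, D. and PAINDAVEINE, D. (2026). On the robustness of spatial quantiles. *Ann. Inst. Henri Poincaré Probab. Stat.*

[19] PAINDAVEINE, D. and VIRTA, J. (2020). On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions. In *Advances in Contemporary Statistics and Econometrics* 243–259. Springer.

[20] PLAN, Y. and VERSHYNIN, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* **59** 482–494.

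[21] ROMON, G. (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces. arXiv:2211.00035.

[22] SHIN, H.-Y. and OH, H.-S. (2025). A data-based notion of quantiles on Hadamard spaces. arXiv:2506.12534.

[23] SINGHA, S., KRATZ, M. and VADLAMANI, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.

[24] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[25] VARDI, Y. and ZHANG, C.-H. (2000). The multivariate $L_1$-median and associated data depth. *Proc. Natl. Acad. Sci. USA* **97** 1423–1426.

[26] WELLNER, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45** 73–88.
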